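# The Price of Uncertainty Cancellation under Symmetric State and Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimate-and-cancel controllers subtract a fixed linear function of a learned nonlinearity from the input and leave the remainder to robust feedback. We ask how much more uncertainty any other controller can tolerate. We consider nominally linear discrete-time systems with $n$ states, at most $n$ inputs, and symmetric convex constraints. The nonlinearity is an arbitrary, possibly discontinuous function of the state with $q\le n$ bounded channels. In the worst case over this function, a controller that knows it exactly tolerates at most $O(\sqrt q\log 2n)$ times the magnitude tolerated by cancellation with a suitable constant gain and optimal nonlinear robust feedback. For box constraints the factor is $O(\sqrt{q\log 2n})$, and the gain solves a semidefinite program. Both bounds hold over an infinite horizon, uniformly in the system matrices. We construct systems showing that both are tight up to constants whenever $q\le n^a$ for a fixed $a<1$. These margins are defined without noise or estimation error. We extend the upper bounds to bounded noise and estimation error, at the cost of scaling the initial-state and disturbance sets by a constant.

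## I. Introduction

A controller that has learned how its environment acts on it must still decide how to use this knowledge. For constrained linear systems with an additive nonlinear term, Sinha, Harrison, Richards, and Pavone [1] give a simple answer. They subtract $B^\dagger\hat f(x)$ from the input, where $\hat f$ is the learned term and $B^\dagger$ is the pseudoinverse of the input matrix, and let robust model predictive control (MPC) handle the rest. This design evaluates the model only at the current state, and acts on it only through a constant matrix. A nonlinear controller could plan with the entire function, so one might expect it to tolerate far more uncertainty. In this work, we bound the possible improvement over the cancellation architecture and construct systems on which an improvement of that order occurs.

**Related Work.** We first discuss cancellation and full-information control, and then the results in convex geometry on which we build.

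*Cancellation under constraints* is developed in [1], [2], and a related compensation scheme for robust adaptive MPC appears in [3]. These works give sufficient conditions for safety. They do not compare the uncertainty they tolerate with the largest amount that any controller can tolerate.

*Full-information control* lets the input depend on the current disturbance. Its safe sets follow from backward reachability [4]. Liu and Ozay [5], [6] study how these sets grow with the length of a disturbance preview, and Aspeel et al. [7] treat the error of a simplified model as previewed information. Nonlinear controllers can outperform linear ones in peak-to-peak control [8], and the loss of affine policies has been quantified in two-stage robust optimization [9]. Our question is different, since we leave the feedback unrestricted and require only the feedforward term to be constant and linear. We know of no earlier bound on the cost of this restriction.

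*Convex geometry* supplies our main tools. Pisier's inequality [10] bounds the linear part of a bounded vector-valued function, and Bourgain [11] showed that it is sharp (see [12] for an exposition). Our lower bound realizes Bourgain's example as a causal control problem and combines it with Kashin representations [13], [14]. Our prediction step uses minimax duality as in online learning [15], together with a subgaussian comparison as in vector balancing [16], [17].

**Contributions.** We define the *price of cancellation* as the largest ratio, over all systems with $n$ states and $q\le n$ uncertain channels, between two noise-free safety margins. The first is that of a controller that knows the nonlinearity, in the worst case over all functions with a given bound. The second is that of the best constant cancellation gain with the best robust feedback. Up to universal constants, we prove the following bounds.

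| Constraints | Lower bound | Upper bound |
|---|---|---|
| Symmetric convex sets | $\sqrt q\,\log(2n/q)$ | $\sqrt q\,\log 2n$ |
| Symmetric boxes | $\sqrt{q\log(2n/q)}$ | $\sqrt{q\log 2n}$ |

With a single uncertain channel, the price is therefore $\Theta(\log n)$, or $\Theta(\sqrt{\log n})$ for boxes. In that case even nonlinear memoryless cancellation cannot avoid it.

The upper bounds require two changes to the design in [1]. We replace the pseudoinverse, which can lose an unbounded factor already for $n=2$, and we use a maximal robust control invariant set in place of affine disturbance feedback. All of our results concern constraint satisfaction, not cost or stability.

## II. Problem Formulation

We study systems of the form
$$x(t+1)=Ax(t)+Bu(t)+Fg(x(t))+v(t),\tag{1}$$
subject to $x(t)\in\mathcal X\subset\mathbb R^n$ and $u(t)\in\mathcal U\subset\mathbb R^m$. Here $F\in\mathbb R^{n\times q}$ is known, and the noise $v(t)$ lies in a compact convex set $\mathcal V$ containing the origin. We write $\mathcal C_q=[-1,1]^q$.

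**Assumption 1 (structure).** The sets $\mathcal X$ and $\mathcal U$ are compact, convex, and symmetric about the origin, with nonempty interior. The matrix $B$ has full column rank, and $1\le q\le n$. The function $g$ takes values in $\rho\,\mathcal C_q$, where $\rho\ge0$ is the *magnitude* of the uncertainty.

The box that bounds the nonlinearity in [1] has the form $\rho F\mathcal C_q$, with $q$ the number of uncertain rows. As in [1], we do not assume continuity. Every such $g$ fits the feature model used there, with the feature map $g/(\rho\sqrt q)$.

Let $z=(x,u)$ and $\mathcal Z=\mathcal X\times\mathcal U$. We write $\|\cdot\|_{\mathcal Z}$ for the norm with unit ball $\mathcal Z$, $\mathcal Z^\circ$ for the polar set, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. The symbols $c$ and $C$ denote positive universal constants whose values may change between occurrences.

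**Safety Margins.** Our benchmark has nothing left to learn and no restriction on its structure.

**Definition 1 (oracle margin).** Let $\mathcal S(\rho,\mathcal V)$ be the set of initial states with the following property: for every $g:\mathbb R^n\to\rho\,\mathcal C_q$, some causal controller designed with exact knowledge of $g$ keeps $z(t)\in\mathcal Z$ for all time and all noise sequences. Write $\mathcal S(\rho)=\mathcal S(\rho,\{0\})$. The *oracle margin* is $\rho^\star=\sup\{\rho:0\in\mathcal S(\rho)\}$.

We consider systems with $0<\rho^\star<\infty$. A *cancellation law* with gain $L\in\mathbb R^{m\times q}$ is
$$u(t)=\mu(t)-Lw(t),\tag{2}$$
where $w(t)$ is the current estimate of $g(x(t))$ and $\mu(t)$ is a robust feedback term. We take the estimate to be exact until §IV.

**Definition 2 (cancellation margin).** Let $\mathcal O_L(\rho,\mathcal V)$ be the largest set $\Omega\subseteq\mathcal X$ in which every $x$ admits a $\mu$ such that
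$$\mu-Lw\in\mathcal U,\qquad Ax+B\mu+(F-BL)w+v\in\Omega\tag{3}$$
for all $w\in\rho\,\mathcal C_q$ and $v\in\mathcal V$. Write $\mathcal O_L(\rho)=\mathcal O_L(\rho,\{0\})$. The *cancellation margin* is $\rho_L=\sup\{\rho:0\in\mathcal O_L(\rho)\}$.

Clearly $\rho_L\le\rho^\star$. The *price of cancellation* $\Gamma(n,q)$ is the supremum of $\rho^\star/\sup_L\rho_L$ over all systems satisfying Assumption 1. We write $\Gamma_{\rm box}(n,q)$ when $\mathcal X$ and $\mathcal U$ must be boxes.

It is convenient to regard $w$ as an external signal in
$$x(t+1)=Ax(t)+Bu(t)+Fw(t),\qquad x(0)=0.\tag{4}$$
We call a solution $z$ of (4) a *trajectory for $w$*. Trajectories add and scale together with their disturbances. A signal is *predictable* if its value at time $t$ depends only on $w(0),\dots,w(t-1)$.

We have $0\in\mathcal O_L(\rho)$ if and only if some predictable $\mu$ keeps (2), (4) in $\mathcal Z$ for every sequence $w$ in $\rho\,\mathcal C_q$. Indeed, (3) provides such a $\mu$, and conversely the states reachable under such a $\mu$ form a set satisfying (3).

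A feasible solution of the MPC problem in [1], continued by its terminal law, is a predictable $\mu$ for the gain $L=B^\dagger F$. Hence that method certifies at most the magnitude $\rho_{B^\dagger F}$ from the origin, whatever its horizon and estimator.

The oracle can also be described through (4). This follows from the standard reachability argument [4].

**Lemma 1.** The set $\mathcal S=\mathcal S(\rho,\mathcal V)$ is a convex subset of $\mathcal X$, and it is symmetric if $\mathcal V=\{0\}$. There is a policy $u^{\rm o}:\mathcal S\times\rho\,\mathcal C_q\to\mathcal U$ such that $Ax+Bu^{\rm o}(x,w)+Fw+v\in\mathcal S$ for all $v\in\mathcal V$.

*Proof.* Let $\mathcal S_0=\mathcal X$. Let $\mathcal S_{k+1}$ consist of the $x\in\mathcal X$ for which every $w\in\rho\,\mathcal C_q$ admits a $u\in\mathcal U$ with $Ax+Bu+Fw+\mathcal V\subseteq\mathcal S_k$. These sets are nested, compact, and convex, and they are symmetric if $\mathcal V=\{0\}$. Let $\mathcal S_\infty$ be their intersection.

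For $x\in\mathcal S_\infty$ and fixed $w$, the sets of admissible inputs are nested, compact, and nonempty. Choose $u^{\rm o}(x,w)$ in their intersection. This policy keeps $\mathcal S_\infty$ invariant, so $\mathcal S_\infty\subseteq\mathcal S$.

Conversely, for $x\in\mathcal S_k\setminus\mathcal S_{k+1}$, let $g(x)$ be a value of $w$ that admits no input, and set $g=0$ elsewhere. For any input in $\mathcal U$, some noise value then moves $x$ out of $\mathcal S_k$. By induction on $k$, no controller is safe against this $g$ from a state outside $\mathcal S_\infty$. ∎

**Gaussian Inequalities.** We use three published results. In each, $\gamma$ is a standard Gaussian vector of any finite dimension.

* **(G1)** *Pisier's inequality* [10, Ch. 2]. Let $\mathcal N$ be a norm on $\mathbb R^k$, and let $Y$ be an $\mathbb R^k$-valued measurable function of $\gamma$ with $\mathcal N(Y)\le1$. Then $H=\mathbb E[Y\gamma^\top]$ satisfies $\mathbb E\,\mathcal N(H\gamma)\le C\log 2k$.
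* **(G2)** *Talagrand's comparison* [18, §8.6]. If $\mathbb E\exp(a^\top Y)\le\exp(\|a\|^2/2)$ for all $a$, then $\mathbb E\,\mathcal N(Y)\le C\,\mathbb E\,\mathcal N(\gamma)$ for every seminorm $\mathcal N$, where $\gamma$ has the dimension of $Y$.
* **(G3)** *Gaussian maximal inequality* [19, Chs. 2 and 5]. If $\psi_1,\dots,\psi_k$ are $\sigma$-Lipschitz, then $\mathbb E\max_i\psi_i(\gamma)\le\max_i\mathbb E\psi_i(\gamma)+\sigma\sqrt{2\log k}$.

We also use that, by Jensen's inequality, the expected norm of a centered Gaussian vector is monotone in its covariance.

## III. Near-Optimal Cancellation

In this section we convert the oracle into a cancellation law. We split $w$ into a predictable part and a prediction error. The oracle's response to the predictable part is itself predictable, so it can be placed in $\mu$. We handle the prediction error with a linearization of the oracle, whose direct feedthrough defines $L$.

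### A. Linearizing the Oracle

**Definition 3 (covariance certificate).** A *certificate* is a gain $L$ and a matrix $\Sigma\succeq0$ of order $n+m$, with state block $\Sigma_{xx}$, such that
$$\Sigma_{xx}\succeq[A\;B]\,\Sigma\,[A\;B]^\top+(F-BL)(F-BL)^\top.\tag{5}$$
We associate with it the quantities
$$\Xi=\Sigma+\begin{bmatrix}0&0\\0&LL^\top\end{bmatrix},\qquad \sigma^2=\max_{\lambda\in\mathcal Z^\circ}\lambda^\top\Xi\lambda,\qquad \ell=\mathbb E\|\Xi^{1/2}\gamma\|_{\mathcal Z}.$$

**Lemma 2.** If $\rho>0$ and $0\in\mathcal S(\rho)$, then there is a certificate with $\sigma\le C/\rho$ and $\ell\le C\log(2n)/\rho$.

*Proof.* Let $\gamma(0),\gamma(1),\dots$ be independent standard Gaussian vectors in $\mathbb R^q$. Run (4) under $u^{\rm o}$ with $w(t)=\rho\operatorname{sign}\gamma(t)$, taken entrywise. Then $z(t)\in\mathcal Z$, and $z(t)$ is a function of finitely many signs.

Put $\kappa=\sqrt{\pi/2}/\rho$, so that $\kappa\,\mathbb E[w(t)\gamma(t)^\top]=I$. Define
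$$H(t,k)=\kappa\,\mathbb E[z(t)\gamma(t-k)^\top]\quad\text{for }0\le k\le t,$$
and $H(t,k)=0$ for $k>t$. Superscripts $x$ and $u$ denote the state and input rows. Causality and (4) give
$$H^x(t,0)=0,\qquad H^x(t+1,k+1)=[A\;B]H(t,k)+\mathbf 1_{k=0}F.\tag{6}$$
For every $N$ and $\lambda\in\mathcal Z^\circ$, Bessel's inequality and (G1) give, respectively,
$$\sum_{k\le N}\|H(t,k)^\top\lambda\|^2\le\kappa^2,\qquad \mathbb E\Big\|\sum_{k\le N}H(t,k)\gamma(k)\Big\|_{\mathcal Z}\le C\kappa\log2n.\tag{7}$$
The second bound also uses $m\le n$ and monotonicity in the covariance.

The matrices $H(t,k)$ are uniformly bounded. Along a subsequence of $\tau\to\infty$, the averages $\tau^{-1}\sum_{t<\tau}H(t,k)$ therefore converge, for every $k$, to limits $H_k$. The conditions (7) are closed and convex, so the $H_k$ satisfy them too.

Shifting $t$ by one changes each average by $O(1/\tau)$. Hence, with $L=-H_0^u$, equation (6) yields
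$$H_0^x=0,\qquad H_1^x=F-BL,\qquad H_{k+1}^x=[A\;B]H_k\quad(k\ge1).$$
The series $\Sigma=\sum_{k\ge1}H_kH_k^\top$ converges by (7) and satisfies (5) with equality. Since $\Xi=\sum_{k\ge0}H_kH_k^\top$, letting $N\to\infty$ in (7) bounds $\sigma$ and $\ell$. ∎

The linear response behind a certificate may decay arbitrarily slowly. To obtain bounds that depend only on dimension, we shorten it to a length polynomial in $n$. We use a polynomial with a prescribed zero and nearly unit modulus, a classical device [20]. Below, $(\Phi*d)(t)=\sum_k\Phi_kd(t-k)$, and signals vanish at negative times.

**Lemma 3.** Let $(L,\Sigma)$ be a certificate and let $T=n^3+1$. There are real scalars $s_k$ and real matrices $\Phi_k$, vanishing for $k\ge T$, with
$$s_0=1,\qquad \Phi_0=\begin{bmatrix}0\\-L\end{bmatrix},\qquad \sum_ks_k^2\le e^4,\qquad \sum_k\Phi_k\Phi_k^\top\preceq e^4\,\Xi,$$
such that $\Phi*d$ is a trajectory for $s*d$ for every sequence $d$.

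*Proof.* We first make the usual reduction to static feedback. Put
$$J=\Sigma_{ux}\Sigma_{xx}^\dagger,\qquad \Lambda=\begin{bmatrix}I\\J\end{bmatrix},\qquad A_J=A+BJ,\qquad F_L=F-BL.$$
A Schur complement gives $\Lambda\Sigma_{xx}\Lambda^\top\preceq\Sigma$. Thus (5) implies $\Sigma_{xx}\succeq A_J\Sigma_{xx}A_J^\top+F_LF_L^\top$, and iterating gives
$$\sum_{k\ge0}A_J^kF_L(A_J^kF_L)^\top\preceq\Sigma_{xx}.$$
The law $u=Jx-Lw$ has impulse response $G_0=[0;-L]$ and $G_k=\Lambda A_J^{k-1}F_L$ for $k\ge1$. It follows that $\sum_kG_kG_k^\top\preceq\Xi$.

Let $\mathcal R$ be the span of the columns of all the matrices $A_J^kF_L$. The powers of $A_J$ tend to zero on this invariant subspace. So the eigenvalues $a_1,\dots,a_r$ of $A_J|_{\mathcal R}$, where $r\le n$, lie in the open unit disc. With $\theta=1-1/n$, define
$$h(\zeta)=(1-\zeta)\sum_{j=0}^{n^2-1}(\theta\zeta)^j,\qquad s(\zeta)=\prod_{i=1}^rh(a_i\zeta)=\sum_ks_k\zeta^k.$$
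The polynomial $s$ has real coefficients, degree at most $T-1$, and $s_0=1$. For $|\zeta|\le1$,
$$\left|\frac{1-\zeta}{1-\theta\zeta}\right|=\frac1{1+\theta}\left|1+\frac{\theta-\zeta}{1-\theta\zeta}\right|\le\frac2{1+\theta}\le1+\frac1n.$$
Since $\theta^{n^2}\le e^{-n}\le1/n$, we obtain $|h|\le(1+1/n)^2$, and hence $|s|\le e^2$, on the closed unit disc.

Set $\Phi=s*G$. Then $\Phi*d=G*(s*d)$ is a trajectory for $s*d$. Parseval's identity gives $\sum_ks_k^2\le e^4$ and $\sum_k\|\Phi_k^\top\lambda\|^2\le e^4\sum_k\|G_k^\top\lambda\|^2$ for every $\lambda$.

Finally, the polynomial $\tilde s(a)=a^{T-1}s(1/a)$ is divisible by $\prod_i(a-a_i)$. By the Cayley–Hamilton theorem on $\mathcal R$, we have $\Phi_k=\Lambda A_J^{k-T}\tilde s(A_J)F_L=0$ for $k\ge T$. ∎

### B. Safety

The filter $\Phi$ has a small response to Gaussian noise, but its response to a worst-case sequence can be large. The next lemma shows that subtracting a suitable prediction closes this gap, up to a factor of order $\sqrt q$.

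**Lemma 4.** For every seminorm $\mathcal N$ on $(\mathbb R^q)^T$, there is a deterministic predictable rule $\bar w$ with values in $\mathcal C_q$ such that
$$\mathcal N(w-\bar w)\le C\sqrt q\;\mathbb E\,\mathcal N(\gamma)\quad\text{for all }w\in(\mathcal C_q)^T.$$

*Proof.* First consider sequences $\xi\in(\{\pm1\}^q)^T$. The predictable rules $p$ on these sequences, with values in $\mathcal C_q$, form a compact convex set of finite dimension. For a distribution $P$ of $\xi$, the quantity $\mathbb E_P\,\mathcal N(\xi-p(\xi))$ is continuous, convex in $p$, and linear in $P$. The minimax theorem gives
$$\min_p\max_\xi\mathcal N(\xi-p(\xi))=\max_P\min_p\mathbb E_P\,\mathcal N(\xi-p(\xi)).\tag{8}$$

Given $P$, predict $\xi(t)$ by its conditional mean, and let $d(t)$ be the error. Hoeffding's lemma yields
$$\mathbb E_P\big[e^{a^\top d(t)}\mid\xi(0),\dots,\xi(t-1)\big]\le e^{\|a\|_1^2/2}\le e^{q\|a\|^2/2}.$$
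By iterated conditioning, $d/\sqrt q$ satisfies the hypothesis of (G2). Hence (8) is at most $C\sqrt q\,\mathbb E\,\mathcal N(\gamma)$.

Fix a rule $p$ attaining the left side of (8). For $w\in(\mathcal C_q)^T$, let $\xi$ have independent sign entries with mean $w$, and set $\bar w=\mathbb E\,p(\xi)$. This rule is predictable, and Jensen's inequality gives $\mathcal N(w-\bar w)\le\mathbb E\,\mathcal N(\xi-p(\xi))$. ∎

**Theorem 1.** Suppose that Assumption 1 holds, $\rho>0$, and $0\in\mathcal S(\rho)$. Then every certificate $(L,\Sigma)$ satisfies
$$\frac1{\rho_L}\le C\sqrt q\,\Big[\ell+\Big(\sigma+\frac1\rho\Big)\sqrt{\log2n}\Big].\tag{9}$$

*Proof.* Take $T$, $s$, and $\Phi$ from Lemma 3. For $d$ supported on $\{0,\dots,T-1\}$, define the seminorm
$$\mathcal N(d)=\max_{0\le t<2T}\max\big\{\|(\Phi*d)(t)\|_{\mathcal Z},\ \rho^{-1}\|(s*d)(t)\|_\infty\big\}.$$
The vector $(\Phi*\gamma)(t)$ has covariance at most $e^4\Xi$. Its $\mathcal Z$-norm therefore has mean at most $e^2\ell$ and is $e^2\sigma$-Lipschitz in $\gamma$. Each entry of $(s*\gamma)(t)$ has variance at most $e^4$. By (G3),
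$$\mathbb E\,\mathcal N(\gamma)\le e^2\Big[\ell+\sigma\sqrt{2\log 2T}+\rho^{-1}\sqrt{2\log 4qT}\Big].$$
Let $\nu$ be the bound that Lemma 4 provides for this seminorm. Since $T=n^3+1$ and $q\le n$, the number $\nu$ is bounded by the right side of (9) for a suitable $C$.

Now let $w$ be any infinite sequence in $\mathcal C_q$. Divide time into blocks of length $T$, restart the predictor in each block, and put $d=w-\bar w$. The filters have length $T$, so at most two blocks contribute to their outputs at any time. Thus
$$\|(\Phi*d)(t)\|_{\mathcal Z}\le2\nu,\qquad\|(s*d)(t)\|_\infty\le2\nu\rho\quad\text{for all }t.$$

The part of $w$ not accounted for by this trajectory is $w'=w-s*d$. Because $s_0=1$,
$$w'(t)=\bar w(t)-\sum_{k\ge1}s_kd(t-k),$$
which is predictable. Moreover, $\|w'(t)\|_\infty\le1+2\nu\rho=b\rho$, where $b=2\nu+1/\rho$.

Simulate (4) under $u^{\rm o}$ with the disturbance $w'/b$, and multiply the result by $b$. This gives a trajectory $z'$ for $w'$ with $\|z'(t)\|_{\mathcal Z}\le b$. Its input at time $t$ depends only on $w'(0),\dots,w'(t)$, so it is predictable.

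The sum $z=\Phi*d+z'$ is a trajectory for $w$, and $\|z(t)\|_{\mathcal Z}\le4\nu+1/\rho$. Its input depends on $w(t)$ only through the term $-Ld(t)=-Lw(t)+L\bar w(t)$. It therefore has the form (2) with a predictable $\mu$. Scaling the disturbance and the trajectory gives $\rho_L\ge(4\nu+1/\rho)^{-1}$, which proves (9). ∎

**Theorem 2.** Every system satisfying Assumption 1 has a gain $L$ such that
$$\rho^\star\le C\sqrt q\,\log(2n)\,\rho_L.$$
In particular, $\Gamma(n,q)\le C\sqrt q\log2n$.

*Proof.* Apply Theorem 1 with $\rho=\rho^\star/2$ to the certificate from Lemma 2. ∎

## IV. Gain Design & Learning

In this section we show how to find a good gain without computing the oracle. We then account for noise and estimation error.

**Polytopic Constraints.** Suppose that $\mathcal Z=\{z:|\lambda_i^\top z|\le1,\ i=1,\dots,M\}$, and consider
$$\underset{L,\ \Sigma\succeq0}{\text{minimize}}\ \ \max_{i\le M}\lambda_i^\top\Xi\lambda_i\qquad\text{subject to (5)}.\tag{10}$$
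Taking Schur complements in the terms quadratic in $L$ makes this a semidefinite program of size polynomial in $n$ and $M$.

**Theorem 3.** Under Assumption 1 and the polytopic constraints above, (10) has a minimizer, and every minimizer satisfies
$$\rho^\star\le C\sqrt{q\log2M}\;\rho_L.$$
In particular, $\Gamma_{\rm box}(n,q)\le C\sqrt{q\log2n}$.

*Proof.* The objective equals $\sigma^2$. Since $\mathcal Z$ is bounded, the $\lambda_i$ span $\mathbb R^{n+m}$. Hence $M\ge n$, and the feasible sublevel sets are compact. By Lemma 2 with $\rho=\rho^\star/2$, a minimizer exists and has $\sigma\le C/\rho^\star$. Applying (G3) to the $2M$ linear forms $\pm\lambda_i^\top\Xi^{1/2}\gamma$ gives $\ell\le\sigma\sqrt{2\log2M}$. The claim follows from Theorem 1. For boxes, $M=n+m\le2n$. ∎

**Noise and Estimation Error.** As in [1], we can treat the estimation error as an additional disturbance.

**Corollary 1.** Suppose that Assumption 1 holds and $\rho^\star<\alpha\rho_L$. For every $\rho\ge0$, every noise set $\mathcal V$, and every $\eta\in(0,1)$,
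$$(1-\eta)\,\mathcal S(\rho,\mathcal V)\subseteq\mathcal O:=\mathcal O_L\big(\eta\rho/\alpha,\,(1-\eta)\mathcal V\big).$$
Suppose further that the estimates satisfy $w(t)\in(\eta\rho/\alpha)\,\mathcal C_q$ and $v(t)+F(g(x(t))-w(t))\in(1-\eta)\mathcal V$ for all $t$. Then, from any $x(0)\in\mathcal O$, condition (3) for $\mathcal O$ remains feasible for all time, and the closed loop (1), (2) satisfies the constraints for any feasible choice of $\mu(t)$.

*Proof.* For the inclusion, we may assume that $\mathcal S(\rho,\mathcal V)$ is nonempty. Then $\mathcal S(\rho)$ is nonempty, convex, and symmetric, so it contains the origin. Hence $\rho\le\rho^\star$ and $0\in\mathcal O_L(\rho/\alpha)$.

Consider $x=\eta x_1+(1-\eta)x_2$ with $x_1\in\mathcal O_L(\rho/\alpha)$ and $x_2\in\mathcal S(\rho,\mathcal V)$. Let $\mu_1$ satisfy (3) at $x_1$, and take $\mu=\eta\mu_1+(1-\eta)u^{\rm o}(x_2,0)$. By convexity of $\mathcal X$ and $\mathcal U$, the set of all such $x$ satisfies (3) with magnitude $\eta\rho/\alpha$ and noise set $(1-\eta)\mathcal V$. Taking $x_1=0$ proves the inclusion.

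The closed-loop claim follows by induction from (3), with $v+F(g-w)$ as the noise. ∎

**Remark 1.** Minimizing a cost over $\mu$ subject to (3) is a one-step robust MPC problem with the input tightening of [1] and the terminal set $\mathcal O$. Although (10) is tractable, this set may be expensive to compute. We do not claim the same margins for affine disturbance feedback.

## V. Examples

We first show that the choice of gain matters. We then construct systems on which every gain loses the factors stated in §I.

**A Two-State System.** Let $A=0$, $B=[1,1]^\top$, and $F=[1,0]^\top$, with $\mathcal X=[-1,1]\times[-\delta,\delta]$ and $\mathcal U=[-1,1]$. The pseudoinverse gives $L=1/2$ and $x_2(1)=\mu(0)-w(0)/2$, so $\rho_L\le2\delta$. The input $u=0$ tolerates magnitude one. As $\delta\to0$, orthogonal projection is thus worse than no cancellation by an unbounded factor.

**Two Building Blocks.** Our main example uses two known constructions, due in substance to Kashin [13], [14] and Bourgain [11], [12]. We include short proofs of the versions we need.

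**Lemma 5.** For $p=64q$, there is a matrix $R\in\mathbb R^{q\times p}$ with entries $\pm4\sqrt q/p$ such that $R\,\mathcal C_p\supseteq\mathcal C_q$.

*Proof.* Let $h_1,\dots,h_p$ be independent uniform sign vectors in $\mathbb R^q$. Khintchine's inequality gives $\mathbb E|h_j^\top a|\ge\|a\|/\sqrt3$. With further independent signs $\epsilon_j$, symmetrization and contraction [19, Ch. 11] give
$$\mathbb E\sup_{\|a\|=1}\frac1p\sum_j\big(\mathbb E|h_j^\top a|-|h_j^\top a|\big)\le\frac2p\,\mathbb E\Big\|\sum_j\epsilon_jh_j\Big\|\le2\sqrt{q/p}=\frac14.$$
Some realization therefore has $p^{-1}\sum_j|h_j^\top a|\ge\|a\|/4\ge\|a\|_1/(4\sqrt q)$ for all $a$. Set $R=(4\sqrt q/p)[h_1\cdots h_p]$. Then $\|R^\top a\|_1\ge\|a\|_1$ for all $a$, which is the claimed inclusion in terms of support functions. ∎

**Lemma 6.** For every integer $N\ge1$, there are a family $\mathcal A$ of at most $5Ne^{2\sqrt N}$ subsets of $\{0,\dots,N-1\}$, each with at least two elements, and real numbers $c_S$ such that
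$$\varphi(y)=\frac1{3\sqrt N}\sum_{k=0}^{N-1}y_k+\sum_{S\in\mathcal A}c_S\prod_{k\in S}y_k$$
satisfies $|\varphi|\le1$ on $\mathcal C_N$.

*Proof.* The polynomial $\operatorname{Im}\prod_k(1+iy_k/\sqrt N)$ is bounded by $\sqrt e$ on the cube. It has no constant term, and its linear coefficients equal $1/\sqrt N$. Let $a\le e^{\sqrt N}$ be the sum of the absolute values of its remaining coefficients.

If $a>0$, independently sample $D=\lceil4Ne^{2\sqrt N}\rceil$ of the remaining monomials, with probabilities proportional to those absolute values. Multiply each by $a$ times the sign of its coefficient, and replace the nonlinear part of the polynomial by their average. This average is unbiased. By Hoeffding's inequality, its error at a given vertex exceeds one with probability at most $2e^{-D/(2a^2)}\le2e^{-2N}$.

Since $2^{N+1}e^{-2N}<1$, some sample has error at most one at every vertex, and hence on the whole cube by multilinearity. The resulting polynomial is bounded by $\sqrt e+1<3$. Divide it by three. ∎

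**A Worst-Case System.** Fix $q$ and $N$, take $R$ and $\varphi$ from these lemmas, and set $\delta=12/\sqrt{qN}$.

The input $u$ consists of a vector $y\in\mathbb R^p$ and scalars $b_{j,S}$ for $j\le p$ and $S\in\mathcal A$. Thus $m=p(1+|\mathcal A|)$, and we take $\mathcal U=\mathcal C_m$. The state consists of a delay line holding $u(t-1),\dots,u(t-N)$ and a residual $\Delta\in\mathbb R^q$ with
$$\Delta(t+1)=g(x(t))-Ry(t).$$
For $j\le p$ and $\epsilon\in\{\pm1\}^N$, write $\epsilon_S=\prod_{k\in S}\epsilon_k$ and define the linear function of the state
$$\psi_{j,\epsilon}(x(t))=\frac1{3\sqrt N}\sum_{k=0}^{N-1}\epsilon_k\,y_j(t-N+k)+\sum_{S\in\mathcal A}c_S\,\epsilon_S\,b_{j,S}(t-N+\max S).\tag{11}$$
The set $\mathcal X$ requires that $\|\Delta\|_\infty\le\delta$, that all stored inputs lie in $\mathcal U$, and that $|\psi_{j,\epsilon}|\le1$ for all $j$ and $\epsilon$. This system is time invariant and satisfies Assumption 1.

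We also define a *box version*. It replaces each constraint on $\psi_{j,\epsilon}$ by a new state $o_{j,\epsilon}(t+1)=\psi_{j,\epsilon}(x(t))$ constrained to $[-1,1]$. The two versions have the same margins.

**Lemma 7.** These systems have $1\le\rho^\star<\infty$, and $\rho_L\le24/\sqrt{qN}$ for every gain $L$.

*Proof.* For $\rho=1$, the oracle chooses $y(t)\in\mathcal C_p$ with $Ry(t)=g(x(t))$ and sets
$$b_{j,S}(t)=\prod_{k\in S}y_j(t-\max S+k).$$
This rule is causal, satisfies the input constraints, and keeps $\Delta=0$. It makes (11) equal to $\varphi$ evaluated at the vector with entries $\epsilon_ky_j(t-N+k)$. Hence all constraints hold and $\rho^\star\ge1$. The constraint on $\Delta(1)$ shows that $\rho^\star$ is finite.

Now suppose that a cancellation law with predictable $\mu$ is safe at some magnitude $\rho>2\delta$. Let $K\in\mathbb R^{p\times q}$ be the block of $-L$ that feeds $y$, with rows $K_j$. Then $\Delta(1)$ equals $(I-RK)w(0)$ plus a constant. Taking $w(0)$ to be $\pm\rho$ times the $i$-th coordinate vector gives $\rho|1-(RK)_{ii}|\le\delta$. Therefore
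$$\frac q2<\operatorname{tr}(RK)\le\frac{4\sqrt q}p\sum_{j=1}^p\|K_j\|_1,$$
and some row has $\beta:=\|K_j\|_1>\sqrt q/8$. Fix this $j$, and choose $\omega\in\{\pm1\}^q$ with $K_j\omega=\beta$.

Draw $\epsilon$ uniformly from $\{\pm1\}^N$ and apply $w(k)=\rho\,\epsilon_k\omega$ for $k<N$. Each input at time $k$ is a function of $\epsilon_0,\dots,\epsilon_{k-1}$ plus a constant multiple of $\epsilon_k$. For $y_j$ this multiple is $\rho\beta$, so $\mathbb E[\epsilon_ky_j(k)]=\rho\beta$.

Next, let $S\in\mathcal A$ and $k=\max S$. The product $\epsilon_S$ is orthogonal to every function of $\epsilon_0,\dots,\epsilon_{k-1}$, because it contains the factor $\epsilon_k$. It is also orthogonal to $\epsilon_k$, because $|S|\ge2$. Hence $\mathbb E[\epsilon_Sb_{j,S}(k)]=0$.

We evaluate (11) at time $N$ with this same $\epsilon$. Safety implies
$$1\ge\mathbb E\,\psi_{j,\epsilon}(x(N))=\frac{\rho\beta\sqrt N}3>\frac{2\delta\sqrt{qN}}{24}=1,$$
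which is a contradiction. So $\rho_L\le2\delta$. ∎

**Theorem 4.** For all $1\le q\le n$,
$$\Gamma(n,q)\ge c\sqrt q\,\log(2n/q),\qquad\Gamma_{\rm box}(n,q)\ge c\sqrt{q\log(2n/q)}.$$
Consequently, for fixed $a\in[0,1)$, $n\ge2$, and $q\le n^a$,
$$\Gamma(n,q)=\Theta(\sqrt q\,\log n),\qquad\Gamma_{\rm box}(n,q)=\Theta\big(\sqrt{q\log n}\big),$$
with constants depending only on $a$.

*Proof.* Since $N^2\le e^{2\sqrt N}$, the first system has
$$q+Nm\le q+384\,qN^2e^{2\sqrt N}\le385\,q\,e^{4\sqrt N}$$
states. The box version has $64q\,2^N$ more, and so has at most $450\,q\,e^{4N}$.

Put $\tau=\frac14\log\frac{n}{450q}$, and suppose first that $\tau\ge1$. Choose $N=\lfloor\tau^2\rfloor$ for the first system and $N=\lfloor\tau\rfloor$ for the box version. Add states that are identically zero, each constrained to $[-1,1]$, until there are exactly $n$. Since $\log(2n/q)\le11\tau$, Lemma 7 gives both lower bounds.

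If $\tau<1$, then $n<C_0q$ with $C_0=450e^4$, and it suffices to prove a lower bound of order $\sqrt n$. When $n\ge C_0$, use the box version with $N=1$ and $\lfloor n/C_0\rfloor$ channels, padding the state as above and $F$ with zero columns. When $n<C_0$, the inequality $\rho_L\le\rho^\star$ suffices.

Finally, $q\le n^a$ implies $\log(2n/q)\ge(1-a)\log2n$. Theorems 2 and 3 then give the matching upper bounds. ∎

**Remark 2.** For $q=1$, the lower bounds also hold if $Lw$ in (2) is replaced by any nonlinear function of $w$. The proof uses only the two values $w=\pm\rho$, on which every function is affine.

**Remark 3.** The failure in Lemma 7 occurs for a smooth nonlinearity that is estimated exactly. Fix $\rho>2\delta$, a gain $L$, and a predictable rule $\mu$. The proof gives a sequence of at most $N$ disturbances that forces a violation. Until a constraint is violated, $\|w(k)\|_\infty>\delta$ forces $y(k)\ne0$, so the delay line makes the visited states distinct. A smooth $g$ with values in $\rho\,\mathcal C_q$ can therefore interpolate the sequence.

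## VI. Conclusions and Future Work

Under symmetric constraints, abandoning constant-gain cancellation improves the worst-case safety margin by at most $O(\sqrt q\log2n)$, or $O(\sqrt{q\log2n})$ for boxes, provided that the gain and the robust feedback are chosen well. The systems in §V attain these orders when $q\le n^a$ with $a<1$ fixed. For systems with few uncertain channels, any larger improvement over [1] in this margin must therefore come from the choice of gain or of robust feedback.

Several questions remain open. Our bounds differ by a logarithmic factor when $q$ is comparable to $n$. The worst-case systems have many inputs, so the price may be smaller when $m$ is fixed. Our upper bounds also rely on symmetry and on a worst case over all bounded functions, and a known Lipschitz constant could make planning with the full model more valuable. Finally, it would be useful to know whether a tractable robust feedback can attain the margin of Theorem 3.
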